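# The Superlinear Exponent of Full-Matrix Online Scaling Is Tight in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online scaled gradient methods learn a matrix stepsize by online gradient descent. With an unrestricted matrix and a constant online stepsize, they reduce the gap of a strongly convex quadratic by a factor $(C/K)^K$ in $K$ iterations. We show that the exponent in this bound cannot be improved. For every such quadratic in dimension $n\ge3$ whose Hessian is not a multiple of the identity, and every $\delta>0$, some initial point and initial matrix leave a gap of at least $K^{-(1+\delta)K}$ for all large $K$.

In dimension two, slow convergence survives perturbations of the initialization. For every smooth strongly convex function with Lipschitz Hessian and sufficiently large condition number $\kappa$ at the minimizer, an open set of initializations gives the gap $\exp(-\gamma K\log K+\mathcal O(K))$, with an explicit $\gamma\le\kappa/(\kappa-1)$. Both results hold for the ratio and the hypergradient surrogates. They come from an attracting cycle of period four in a rescaled form of the iteration.

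## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be $L$-smooth and strongly convex. To solve
$$\underset{x\in\mathbb R^n}{\text{minimize}}\quad f(x),$$
the online scaled gradient method (OSGM) of Gao, Chu, Ye and Udell [1] takes steps $x^{k+1}=x^k-P_k\nabla f(x^k)$ and learns the matrix $P_k$ along the way. On a quadratic with Hessian $A$, its ratio variant with online stepsize $1/(4L^2)$ satisfies [1, Theorem 4.4]
$$f(x^{K+1})-f(x^\star)\le (f(x^1)-f(x^\star))\Big(\frac{4L^2\|P_1-A^{-1}\|_F^2}{K}\Big)^K. \tag{1}$$

There are reasons to suspect that (1) is loose when $K\gg n$. Its proof treats the gradient directions as adversarial, although the method generates them itself. In dimension one the gap is at most $e^{-\Omega(K^2)}$. Broyden's method, which also learns through rank-one updates, solves a linear system in at most $2n$ steps [7]. Does OSGM eventually converge much faster than (1) on a fixed problem?

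We show that in the worst case it does not, even in dimensions two and three.

**Contributions.** Our results concern the ratio and hypergradient surrogates, with unrestricted scaling matrices and a constant online stepsize in the range A3 below.

- On every strongly convex quadratic with $n\ge3$ and Hessian not a multiple of $I$, the optimal coefficient of $K\log K$ in the exponent, over all initializations, is exactly one (Theorem 5.1).
- For $n=2$, a Lipschitz Hessian, and a large condition number at the minimizer, we compute the exact coefficient on an open set of initializations. On this set, $P_k$ approaches the inverse Hessian no faster than $k^{-1/(2\kappa-2)}$ (Theorem 4.1).
- The same coefficients occur from the default initialization $P_1=0$ after an arbitrarily small smooth perturbation of the quadratic (Theorem 6.1).

### 1.1 Related literature

**Online scaling.** The closest work is [1]. Chu et al. [2] prove local superlinear convergence of hypergradient descent under a Lipschitz Hessian. They also show that $P_k$ tends to the inverse Hessian when the gradient directions are uniformly independent. The framework is developed further in [3]. These superlinear guarantees are upper bounds, and we know of no earlier matching lower bound in fixed dimension.

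**Quasi-Newton methods.** Rates of the form $e^{-\Omega(K\log K)}$ hold for classical updates [4, 5] and for updates derived from online learning [6]. Liu, Li and Wen [8] show that BFGS with exact line search can have Q-order one. That property concerns consecutive errors along a subsequence and does not determine the error after $K$ steps. Like them, we use smooth bumps to realize a prescribed sequence, but only in Section 6.

**Cycles in first-order methods.** Akaike [9] explained the slow convergence of steepest descent through a two-cycle of normalized gradients. Lessard, Recht and Packard [10] found an attracting cycle for the heavy-ball method. We borrow this viewpoint. Here the cycle appears after rescaling both the gradient and the matrix, and the rate is determined by the slow drift of the scales.

## 2 Background and preliminaries

**Notations.** We normalize $x^\star=0$ and $f(x^\star)=0$. Write
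$$A=\nabla^2f(0),\qquad g_k=\nabla f(x^k),\qquad G_k=A^{-1}-P_k,\qquad r_k=f(x^{k+1})/f(x^k).$$
The vectors $e_i$ are orthonormal eigenvectors of $A$ with eigenvalues $a_i$, and $\kappa$ is the condition number of $A$. The relation $u\asymp v$ means $u=\mathcal O(v)$ and $v=\mathcal O(u)$.

### 2.1 Algorithms and assumptions

Both methods of [1] that we study compute
$$x^{k+1/2}=x^k-P_kg_k,\qquad P_{k+1}=P_k+\frac{\eta}{\omega_k}\nabla f(x^{k+1/2})g_k^\top .$$
OSGM-R uses $\omega_k=f(x^k)$ and sets $x^{k+1}=x^{k+1/2}$. OSGM-H uses $\omega_k=\|g_k\|^2$ and sets $x^{k+1}=x^{k+1/2}$ unless this increases $f$, in which case $x^{k+1}=x^k$. Every statement below applies to both. The methods commute with orthogonal changes of variables, so we work in the basis $\{e_i\}$.

- **A1:** $f$ is $L$-smooth and strongly convex.
- **A2:** $\nabla^2f$ exists and is Lipschitz near $0$.
- **A3:** $0<\eta\le1/(2L^2)$ for OSGM-R, and $0<\eta\le1/L$ for OSGM-H.

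Let $\omega(g)=\frac12\langle g,A^{-1}g\rangle$ for OSGM-R and $\omega(g)=\|g\|^2$ for OSGM-H. Then A3 gives $\eta L\|g\|^2\le\omega(g)$. On a quadratic, an accepted step reads
$$g_{k+1}=AG_kg_k,\qquad G_{k+1}=G_k-\frac{\eta}{\omega(g_k)}g_{k+1}g_k^\top. \tag{2}$$
This recursion is homogeneous. Rescaling $g_1$ changes neither $G_k$ nor $r_k$. Multiplying $G_1$ by $c$ multiplies each $G_k$ by $c$ and each $r_k$ by $c^2$.

### 2.2 Superlinear exponent

**Definition 2.1.** The *exponent* of a trajectory is
$$\Gamma=\liminf_{K\to\infty}\frac{-\log f(x^K)}{K\log K},$$
with $\Gamma=\infty$ in case of finite termination. For the quadratic with Hessian $A$, let $\Gamma^\star(A)$ be the infimum of $\Gamma$ over all $(x^1,P_1)$.

The regret argument behind (1) gives the following bound.

**Lemma 2.1 (Upper bound on the gap).** *On a quadratic, under A1 and A3, $\sum_kf(x^{k+1/2})/f(x^k)<\infty$ and $\Gamma^\star(A)\ge1$.*

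## 3 Rescaled dynamics of online scaling

### 3.1 A map in three variables

Take $n=2$ and write the state as
$$g=y\begin{pmatrix}1\\ \theta t\end{pmatrix},\qquad AG=\begin{pmatrix}d(p-t)&b\\ d\theta(q-t)&d\end{pmatrix},\qquad\theta=\frac db. \tag{3}$$
Then $AGg=yd\,(p,\theta q)^\top$. We call $b,d>0$ the *scales* and $z=(p,q,t)$ the *shape*. When $\theta$ is small, the largest error in the matrix is $b$. The gradient barely probes this entry, so the method corrects it slowly.

Given parameters $\sigma_1,\sigma_2$, put $\lambda=1-\sigma_1$ and $\nu=1-\sigma_2$, and define
$$F(p,q,t)=\Big(\lambda p-t+\frac qp,\ \ \nu q-t+\frac qp,\ \ \frac qp\Big).$$
We will see that, with $\sigma_i=\eta a_i/\omega(e_1)$, one iteration sends $z$ to $F(z)+\mathcal O(\theta^2)$.

**Proposition 3.1 (Attracting cycle).** *There is an absolute constant $\sigma_0>0$ with the following property. If $0<\sigma_1\le\sigma_0$ and $\sigma_1<\sigma_2\le1$, then $F$ has a 4-periodic orbit $\bar z_k=(\bar p_k,\bar q_k,\bar t_k)$ with all $\bar p_k\ne0$, at which the Jacobian of $F^4$ has spectral radius less than one. The means $\alpha$ of $\alpha_k=\sigma_1\bar p_k\bar t_k$ and $\beta$ of $\beta_k=\sigma_2\bar q_k\bar t_k$ satisfy $\alpha>0$ and*
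$$\frac\beta\alpha=\frac{\sigma_2}{\sigma_1}\Big(1+\frac{\nu(\lambda^2-\nu^2)}{(1+\nu)(1+\nu^2)}\Big). \tag{4}$$

The exponent associated with the cycle is
$$\gamma:=\frac{\beta}{\beta-\alpha}\in\Big(1,\ \frac{\sigma_2}{\sigma_2-\sigma_1}\Big]. \tag{5}$$

### 3.2 From the cycle to a convergence rate

In the next two lemmas, the constants and smallness thresholds depend only on $\sigma_1,\sigma_2$. The sequences may be finite or infinite.

**Lemma 3.1 (Tracking).** *There are $C$ and $\rho<1$ such that, if $z_{k+1}=F(z_k)+\psi_k$ with $\|z_1-\bar z_1\|$ and $\sup_k\|\psi_k\|$ small enough, then*
$$\|z_k-\bar z_k\|\le C\rho^k\|z_1-\bar z_1\|+C\sum_{j<k}\rho^{k-j}\|\psi_j\|.$$

**Lemma 3.2 (Drift of the scales).** *Let $b_1,d_1>0$ and $\theta_k=d_k/b_k$, and suppose that*
$$b_{k+1}=b_k\big(1-\theta_k^2(\alpha_k+\psi_k)\big),\qquad d_{k+1}=d_k\big(1-\theta_k^2(\beta_k+\psi'_k)\big),$$
*where $|\psi_k|,|\psi_k'|\le\delta$. If $\delta$ and $\theta_1$ are small enough, then:*

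1. $\theta_k^2\asymp1/(k+\theta_1^{-2})$.
2. $\log(d_k/d_1)=\gamma\log(\theta_k/\theta_1)+\mathcal O\big(1+\sum_{j<k}\theta_j^2(|\psi_j|+|\psi'_j|)\big)$.
3. $\sup_{j\ge k}b_j+\sum_{j\ge k}b_j\theta_j^2=\mathcal O(b_k)$.

Near the cycle $r_k\asymp d_k^2$, so Lemma 3.2 leads to $r_k\approx k^{-\gamma}$. Table 1 lists the resulting statements.

| Objective | Initialization | Exponent | Reference |
|---|---|---|---|
| $n=2$, Lipschitz Hessian, large $\kappa$ | an open set | $\gamma\le\kappa/(\kappa-1)$ | Theorem 4.1 |
| Quadratic, $n\ge3$, $\kappa>1$ | constructed for each $\delta>0$ | between $1$ and $1+\delta$ | Theorem 5.1 |
| Small perturbations of these quadratics | $P_1=0$, some $x^1$ | as above | Theorem 6.1 |

*Table 1: Slow trajectories under A1 to A3.*

## 4 Slow convergence on an open set in the plane

**Theorem 4.1 (Exact rate).** *Let $n=2$ and assume A1 to A3. Suppose $a_1<a_2$, set $\sigma_i=\eta a_i/\omega(e_1)$, and suppose $\sigma_1\le\sigma_0$. There is an open set of initializations $(x^1,P_1)$, with $(0,A^{-1})$ in its closure, on which*
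$$r_k\asymp k^{-\gamma},\qquad\|P_k-A^{-1}\|\asymp k^{-(\gamma-1)/2},\qquad f(x^K)=e^{-\gamma K\log K+\mathcal O(K)}.$$
*Here $\gamma$ is given by (4) and (5), and $1<\gamma\le\kappa/(\kappa-1)$. The implied constants may depend on the initialization.*

**Remark 1.** Since $\sigma_1=\sigma_2/\kappa\le1/\kappa$, the condition $\sigma_1\le\sigma_0$ holds for every stepsize in A3 once $\kappa\ge1/\sigma_0$. It also holds for every $\kappa>1$ once $\eta$ is small. For OSGM-H on a quadratic with $\eta=1/a_2$, we have $\nu=0$ and $\gamma=\kappa/(\kappa-1)$ exactly.

**Remark 2.** These trajectories do learn the inverse Hessian, but reaching $\|P_k-A^{-1}\|\le\varepsilon$ takes $\Omega(\varepsilon^{-2(\kappa-1)})$ iterations.

## 5 The exact worst-case exponent in higher dimensions

In the plane, the ratio $\sigma_2/\sigma_1$ equals $\kappa$. A third dimension removes this restriction. We keep the gradient close to $(e_1+e_3)/\sqrt2$ and leave a persistent error in $G_k$ along the orthogonal direction in $\operatorname{span}(e_1,e_3)$. The choice of this error sets the effective value of $\sigma_1$, which can be made arbitrarily small.

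**Theorem 5.1 (Tightness on each quadratic).** *Let $f$ be a quadratic with $n\ge3$ and $\kappa>1$, and assume A1 and A3. For every $\delta_0>0$ there is an initialization, which can be taken arbitrarily close to $(0,A^{-1})$, and a constant $c>0$ such that*
$$c\,k^{-1-\delta_0}\le r_k\le\tfrac12\qquad\text{for all }k\ge1.$$
*Consequently $\Gamma^\star(A)=1$.*

The hypothesis $\kappa>1$ is necessary.

**Proposition 5.1 (Isotropic quadratics).** *Let $f$ be a quadratic with $A=aI$, assume A1 and A3, and suppose $\eta a/\omega(e_1)<1$. Then every trajectory satisfies $f(x^K)\le Ce^{-cK^2}$ for some $C,c>0$.*

**Corollary 5.1.** *For the method in (1) and $n\ge3$, we have $\Gamma^\star(A)=\infty$ if $A$ is a multiple of $I$, and $\Gamma^\star(A)=1$ otherwise.*

## 6 Practical considerations

The preceding theorems choose $P_1$, whereas the experiments in [1] start from the zero matrix. Starting from zero does not protect the method against small changes in the objective.

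**Theorem 6.1 (Zero initialization).** *Consider a quadratic with Hessian $A$ and a trajectory on it supplied by Theorem 4.1 or 5.1, with exponent $\Gamma$. For every $\delta>0$ there is a strongly convex $C^\infty$ function $f$, equal to the quadratic near $0$ and satisfying $\sup_x\|\nabla^2f(x)-A\|\le\delta$, on which the same method with $P_1=0$ and some $x^1$ has exponent $\Gamma$.*

All our slow trajectories are monotone, so adding a comparison safeguard to OSGM-R does not change them.

## 7 Conclusions and future directions

The regret analysis of full-matrix OSGM gives the correct worst-case exponent on every non-isotropic quadratic with $n\ge3$. In the plane it is correct up to $\mathcal O(1/\kappa)$ on an open set. These are lower bounds for two specific methods. They do not cover other online learners or restricted sets of scaling matrices.

We have not computed $\sigma_0$ or determined $\Gamma^\star(A)$ exactly for $n=2$. It is also open whether slow initializations fill an open set when $n\ge3$, and whether they occur with $P_1=0$ on exact quadratics.

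# Appendix

Auxiliary symbols are local to each proof.

## A Proof of results in Sections 2 and 3

### A.1 Proof of Lemma 2.1

We have $x^{k+1/2}=G_kg_k$. Expanding the update of $G_k$ and using $\eta L\|g_k\|^2\le\omega_k$ gives
$$\|G_{k+1}\|_F^2\le\|G_k\|_F^2-2\eta f(x^{k+1/2})/\omega_k .$$
Since $\omega_k=\mathcal O(f(x^k))$, the stated sum is a finite number $C$. The arithmetic-geometric mean inequality gives $\prod_{k\le K}r_k\le(C/K)^K$. ∎

### A.2 Proof of Proposition 3.1

Write $\sigma=\sigma_1=\varepsilon^2$, $e=\sigma/2$, $h=1-e$ and $j=(1-\nu)/(1+\nu)$. Note that $\lambda=h-e$.

**Step 1: normalization.** Let $c=(\lambda-\nu)/(1+\nu^2)$, and substitute $p_k=cu_k$, $t_k=1-cw_k$ and $q_k=p_kt_{k+1}$. For $u_k\neq0$, the equation $z_{k+1}=F(z_k)$ becomes
$$u_{k+1}+w_{k+1}=\lambda u_k+w_k,\qquad u_{k+1}w_{k+2}=\nu u_kw_{k+1}+(1+\nu^2)u_k. \tag{6}$$
We study (6) for all $\nu\in[0,1]$. All expansions below are uniform on this interval.

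**Step 2: the cycle.** Let $(v_1,v_2)$ solve the linear system
$$\lambda v_1+hv_2=-1,\qquad h\lambda v_1+e(h+\lambda)v_2=ej, \tag{7}$$
whose determinant is $-\lambda^3$. Define real numbers $m,T,x,y$, with $x>0$, by
$$m=-\sqrt{v_1^2+v_2^2},\qquad T=hv_1-\lambda v_2,\qquad(x+iy)^2=\frac{2h}{e}m(v_2+iv_1).$$
In particular $x^2+y^2=2hm^2/e$. Let $\{a,b\}_k$ denote the periodic sequence $a,b,-a,-b,\dots$ starting at $k=0$, and set
$$\begin{aligned}
u_k&=(-1)^km+\{x,y\}_k,\\
w_k&=T-\nu-(-1)^kmh+\{ey-hx,\,-ex-hy\}_k,\\
S_k&=-(-1)^km(\nu+j)+\{-y-\nu x,\,x-\nu y\}_k.
\end{aligned}$$
Substitution verifies the first equation of (6), and also $S_{k+1}=\nu S_k+(1+\nu^2)u_k$. It remains to check $u_kw_{k+1}=S_k$. Adding and subtracting the equations for $k$ and $k+2$ turns this into
$$m(T+j+mh)=hxy+ex^2,\qquad m(T+j-mh)=hxy-ey^2,$$
$$(T-i)(x+iy)+m(\lambda-ih)(x-iy)=0.$$
The difference of the first two is the formula for $x^2+y^2$. Their sum is the second equation of (7). After multiplication by $x+iy$, the third reduces to $T-i=-(\lambda-ih)(v_2-iv_1)$. This follows from the definition of $T$ and the first equation of (7).

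The quantities $m,T,\varepsilon x,\varepsilon y$ are analytic in $(\sigma,\nu)$ near $\{0\}\times[0,1]$. From $v_1=e(2+j)+\mathcal O(\sigma^2)$ and $v_2=-1+\mathcal O(\sigma)$ we obtain
$$m=-1+\mathcal O(\varepsilon^2),\quad T=1+\mathcal O(\varepsilon^2),\quad\varepsilon x=2+\mathcal O(\varepsilon^2),\quad y=-(1+j/2)\varepsilon+\mathcal O(\varepsilon^3). \tag{8}$$
Hence $u_k\ne0$ for small $\sigma$.

**Step 3: the ratio $\beta/\alpha$.** Let $\mathbb E$ denote the mean over a period. The sequence $s_k=\bar p_k-\bar t_k$ satisfies $s_{k+1}=s_k-\sigma_1\bar p_k$. Averaging $s_{k+1}^2-s_k^2$ gives $\mathbb E[s\bar p]=\frac{\sigma_1}2\mathbb E[\bar p^2]$. The same argument applies to $\bar q_k-\bar t_k$, so
$$\alpha=\tfrac12(1-\lambda^2)\mathbb E[\bar p^2]>0,\qquad\beta=\tfrac12(1-\nu^2)\mathbb E[\bar q^2].$$
Since $\mathbb E[u^2]=m^2/e$, the Fourier mode $(-1)^k$ carries the fraction $e$ of $\mathbb E[\bar p^2]$, and the modes $(\pm i)^k$ carry the fraction $h$. Moreover $\bar q_{k+1}-\nu\bar q_k=\bar p_{k+1}-\lambda\bar p_k$. Parseval's identity yields
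$$\frac\beta\alpha=\frac{1-\nu^2}{1-\lambda^2}\Big(h\frac{1+\lambda^2}{1+\nu^2}+e\frac{(1+\lambda)^2}{(1+\nu)^2}\Big),$$
which simplifies to (4).

**Step 4: linearization.** For even $k$, use
$$(\tau,Y,X)=(u_k+w_k,\ u_{k-1},\ \varepsilon u_k)$$
as coordinates for $z_{k-1}$. By (6), this is an invertible linear function of $(u_{k-1},w_{k-1},w_k)$. With $H(\tau)=1+\nu^2+\nu\tau$, two steps of (6) give
$$Y'=\tau-\varepsilon X+\nu Y-\frac{\varepsilon YH(\tau)}X,\quad\tau'=\tau-\varepsilon X-\varepsilon^2Y',\quad X'=\varepsilon\tau'+X\Big(\lambda\nu-\frac{H(\tau')}{Y'}\Big).$$
Put $E=\varepsilon$ for $k\equiv0$ and $E=-\varepsilon$ for $k\equiv2\pmod4$. By (8), on the cycle,
$$\varepsilon X=2E-E^2+\mathcal O(E^3),\quad\tau=1-\nu+E+\mathcal O(E^2),\quad Y=1+(1+j/2)E+\mathcal O(E^2).$$
The primed values follow on replacing $E$ by $-E$. With $\ell=\log|X|$, differentiation gives
$$\begin{aligned}
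dY'&=c_1\,d\tau+c_2\,dY+c_3\,d\ell,\\
d\tau'&=d\tau-\varepsilon X\,d\ell-\varepsilon^2dY',\\
d\ell'&=c_4\,d\ell+c_5\,d\tau'+c_6\,dY',
\end{aligned}$$
where
$$\begin{aligned}
c_1&=1-\varepsilon\nu Y/X&&=1-\tfrac\nu2E+\mathcal O(E^2),\\
c_2&=\nu-\varepsilon H(\tau)/X&&=\nu-\tfrac{1+\nu}2E-\tfrac{1+3\nu}4E^2+\mathcal O(E^3),\\
c_3&=-\varepsilon X+\varepsilon YH(\tau)/X&&=\tfrac{\nu-3}2E+(2+\nu)E^2+\mathcal O(E^3),\\
c_4&=1-\varepsilon\tau'/X'&&=1+\tfrac{1-\nu}2E-\tfrac{3-\nu}4E^2+\mathcal O(E^3),\\
c_5&=\varepsilon/X'-\nu X/(X'Y')&&=\nu+\tfrac{\nu j-1}2E+\mathcal O(E^2),\\
c_6&=XH(\tau')/(X'Y'^2)&&=-(1+\nu)-(2-\nu)E+\mathcal O(E^2).
\end{aligned}$$
In the order $(\tau,Y,\ell)$, the Jacobian is an analytic matrix $M(E)=M_0+EM_1+E^2M_2+\mathcal O(E^3)$ with determinant $c_2c_4$. Its coefficients are
$$M_0=\begin{pmatrix}1&0&0\\1&\nu&0\\-1&-\nu-\nu^2&1\end{pmatrix},\qquad
M_2=\begin{pmatrix}-1&-\nu&1\\ *&-\frac{1+3\nu}4&2+\nu\\ *&*&\frac{5-17\nu-2\nu^2}4-\nu j\end{pmatrix},$$
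$$M_1=\frac12\begin{pmatrix}0&0&-4\\-\nu&-1-\nu&\nu-3\\ \nu j-5+3\nu+\nu^2&1-2\nu+3\nu^2&4-3\nu-\nu^2\end{pmatrix}.$$
The starred entries will not be needed.

**Step 5: the characteristic polynomial.** Let $\chi(\Lambda)=\Lambda^3-T_1\Lambda^2+T_2\Lambda-T_3$ be the characteristic polynomial of $M(-\varepsilon)M(\varepsilon)$. It is even in $\varepsilon$, hence analytic in $(\sigma,\nu)$. At $\sigma=0$ it equals $(\Lambda-1)^2(\Lambda-\nu^2)$. We have
$$\operatorname{tr}(M_0M_2)=-\tfrac34-\tfrac{15}2\nu-\tfrac{17}4\nu^2-\nu^3-\nu j,\qquad
\operatorname{tr}M_1^2=\tfrac{51}4-8\nu-7\nu^2+3\nu^3+\tfrac14\nu^4-2\nu j.$$
The coefficient of $\sigma$ in $T_1$ is $2\operatorname{tr}(M_0M_2)-\operatorname{tr}M_1^2$, and $T_3$ is the product of the two values of $c_2c_4$. Therefore
$$\begin{aligned}
T_1&=2+\nu^2-\tfrac\sigma4(57+28\nu+6\nu^2+20\nu^3+\nu^4)+\mathcal O(\sigma^2),\\
T_3&=\nu^2-\tfrac\sigma4(1+4\nu+14\nu^2-4\nu^3+\nu^4)+\mathcal O(\sigma^2).
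\end{aligned} \tag{9}$$

To find $\chi(1)$, write $M(\pm\varepsilon)=M_e\pm M_o$. A change of basis and a Schur complement give
$$\chi(1)=\det\begin{pmatrix}I-M_e&-M_o\\M_o&I+M_e\end{pmatrix}=\det(I+M_e)\det\big(I-M_0-\sigma Z+\mathcal O(\sigma^2)\big),$$
where $Z=M_2-M_1(I+M_0)^{-1}M_1$. The only nonzero cofactor of $I-M_0$ is the $(1,3)$ cofactor, which equals $-(1+\nu^2)$. The third column of $(I+M_0)^{-1}M_1$ is $(-1,-j/2,\frac12-\nu)^\top$, so $Z_{13}=2(1-\nu)$. Thus $\chi(1)=8(1-\nu^4)\sigma+\mathcal O(\sigma^2)$.

When $\nu=1$, recursion (6) conserves $u_k+w_k+\frac\sigma2u_kw_{k+1}$. This function has nonzero differential on the cycle, so $\chi(1)=0$ at $\nu=1$. By analyticity,
$$\chi(1)=\sigma(1-\nu^2)\big(8+8\nu^2+\mathcal O(\sigma)\big). \tag{10}$$

**Step 6: stability.** Let $\nu<1$, and let $\sigma$ be below a small absolute constant. Then $\chi(-1)<0<\chi(1)$ and $-1<T_3<\nu^2$. By (9),
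$$2+T_3-T_1=\sigma\big(14+6\nu-2\nu^2+6\nu^3+\mathcal O(\sigma)\big)>0.$$
Together with (10), this shows that the roots $\Lambda_i$ of $\chi$ satisfy
$$\begin{aligned}
\prod_{i<l}(1-\Lambda_i\Lambda_l)&=(1-T_3)(2+T_3-T_1)-\chi(1)\\
&\ge\sigma(1-\nu^2)\big(6+6\nu-10\nu^2+6\nu^3+\mathcal O(\sigma)\big)>0.
\end{aligned} \tag{11}$$
The last inequality holds because the cubic in $\nu$ is at least $6$ on $[0,1]$.

One root, say $\Lambda_1$, lies in $(-1,1)$. If the other two are nonreal, (11) gives $|\Lambda_2|<1$. Suppose instead that they are real and one lies outside $(-1,1)$. The signs of $\chi(\pm1)$ then force both to lie outside $[-1,1]$ on the same side. Exactly one factor in (11) would be negative, because $\Lambda_2\Lambda_3>1$ and $|T_3|<1$. This contradiction completes the proof. ∎

### A.3 Proof of Lemma 3.1

By Proposition 3.1, there is a 4-periodic family of norms in which each Jacobian $DF(\bar z_k)$ is a strict contraction. In these norms, $F$ contracts distances to the cycle on a fixed neighborhood. Small errors keep the sequence in this neighborhood, and induction gives the bound. ∎

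### A.4 Proof of Lemma 3.2

While $\theta_k$ is small,
$$\theta_{k+1}^{-2}-\theta_k^{-2}=2(\beta_k-\alpha_k)+\mathcal O(\delta+\theta_k^2).$$
The periodic term has positive mean. Summing over periods shows inductively that $\theta_k=\mathcal O(\theta_1)$, and proves item 1.

The increment of $\log d_k-\gamma\log\theta_k$ is
$$\theta_k^2\big(\gamma(\beta_k-\alpha_k)-\beta_k\big)+\mathcal O\big(\theta_k^2(|\psi_k|+|\psi'_k|)+\theta_k^4\big).$$
The periodic factor has mean zero, and $\theta_{k+1}^2-\theta_k^2=\mathcal O(\theta_k^4)$. By summation by parts, the first term has bounded sums over all intervals. This proves item 2, and also its analogue between any two indices.

For $j\ge k$, that analogue and item 1 give $b_j/b_k=\mathcal O\big((\theta_j/\theta_k)^{\gamma-1-C\delta}\big)$. The exponent is positive for small $\delta$. Item 1 also gives $\sum_{j\ge k}\theta_j^{2+c}=\mathcal O(\theta_k^c)$ for fixed $c>0$, and item 3 follows. ∎

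## B Proof of results in Section 4

### B.1 Proof of Theorem 4.1

Since $\nabla f$ is a homeomorphism, (3) defines coordinates $(y,b,d,z)$ on the open set of states with $y\ne0$ and $b,d>0$. Fix a small $\delta$, and then $\epsilon\ll\delta$. Consider the initializations satisfying
$$\|z_1-\bar z_1\|<\epsilon,\qquad0<b_1,\theta_1<\epsilon,\qquad0<|y_1|<d_1\theta_1^3.$$
They form an open set whose closure contains $(0,A^{-1})$. We prove by induction that
$$\|z_k-\bar z_k\|\le\delta,\qquad0<b_k,\theta_k\le\delta,\qquad0<|y_k|\le d_k\theta_k^3. \tag{12}$$

Assume (12) up to time $k$. Drop the index $k$, and use primes for time $k+1$. The matrix $P$ is bounded, so A2 gives
$$\nabla f(x-Pg)=AGg+\mathcal O(y^2)=yd\begin{pmatrix}p+\mathcal O(\theta^2)\\ \theta(q+\mathcal O(\theta^2))\end{pmatrix},\qquad\omega_k=\omega(e_1)y^2(1+\mathcal O(\theta^2)).$$
Since $p$ is bounded away from zero, the ratio of function values is $\asymp d^2$. It is below $1/2$ for small $\delta$, so the step is accepted. The matrix update is
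$$AG'=AG-\begin{pmatrix}\sigma_1d\,(p+\mathcal O(\theta^2))\\ \sigma_2d\theta\,(q+\mathcal O(\theta^2))\end{pmatrix}\begin{pmatrix}1&\theta t\end{pmatrix}.$$
Its second column gives
$$b'=b\big(1-\theta^2(\sigma_1pt+\mathcal O(\theta^2))\big),\qquad d'=d\big(1-\theta^2(\sigma_2qt+\mathcal O(\theta^2))\big).$$
Up to errors $\mathcal O(\theta^2)$, the new gradient gives $t'=q/p$, and the first column gives $p'-t'=\lambda p-t$ and $q'-t'=\nu q-t$. Hence $z'=F(z)+\mathcal O(\theta^2)$.

Lemma 3.2 now yields $b_j,\theta_j=\mathcal O(\epsilon)$ for $j\le k+1$. Lemma 3.1 yields $\|z_{k+1}-\bar z_{k+1}\|=\mathcal O(\epsilon)$. Finally $|y'|\asymp d|y|$, so $0<|y'|\le d'\theta'^3$. This closes the induction.

Now fix an initialization. Lemma 3.2 gives $\theta_k^2\asymp1/k$, and Lemma 3.1 then gives $\|z_k-\bar z_k\|=\mathcal O(1/k)$. The errors $\psi_k,\psi_k'$ in Lemma 3.2 are therefore $\mathcal O(1/k)$, and the sum in item 2 converges. We conclude that
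$$r_k\asymp d_k^2\asymp k^{-\gamma},\qquad\|G_k\|\asymp b_k\asymp k^{-(\gamma-1)/2}.$$
Multiplying the $r_k$ and applying Stirling's formula gives the estimate for $f(x^K)$. ∎

## C Proof of results in Section 5

### C.1 Proof of Theorem 5.1

We work in the span of three eigenvectors with $a_1\ne a_3$, and extend $G_k$ by zero on the orthogonal complement. For each horizon $N$, we prescribe a sequence of shapes and build the matrices backward. Brouwer's theorem then selects shapes for which the construction is a true trajectory.

**Step 1: parameters.** Let $\Pi=\operatorname{span}(e_1,e_3)$, and let $[U,V]=U_1V_3-U_3V_1$ be the determinant of the projections onto $\Pi$. Put $u^\star=(e_1+e_3)/\sqrt2$, $\eta^\star=\eta/\omega(u^\star)$ and $\sigma_2=\eta^\star a_2\in(0,1]$. Choose $\sigma_1$ so small that Proposition 3.1 applies and $\gamma<1+\delta_0/2$.

Because $a_1\ne a_3$, the vectors $u^\star$ and $A^{-1}u^\star$ are independent. So there is $V^\star\in\Pi$ with
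$$[A^{-1}u^\star,V^\star]=1,\qquad\eta^\star[u^\star,V^\star]=\sigma_1. \tag{13}$$
Fix a small $\delta$, and then $\epsilon\ll\delta$. Implied constants below do not depend on $\delta$, $\epsilon$ or $N$.

Let $\mathcal C$ be the cube of sequences $(p_k)_{k\le N+1}$ and $(t_k)_{k\le N+2}$ whose entries are within $\delta$ of $\bar p_k$ and $\bar t_k$. Given a point of $\mathcal C$, set $q_k=p_kt_{k+1}$, $b_1=\epsilon$ and $d_1=\epsilon^2$, and define
$$\theta_k=d_k/b_k,\qquad b_{k+1}=b_k(1-\sigma_1\theta_k^2p_kt_k),\qquad d_{k+1}=d_k(1-\sigma_2\theta_k^2q_kt_k).$$
Lemma 3.2 applies with errors $\mathcal O(\delta)$. It gives $b_k,\theta_k=\mathcal O(\epsilon)$, $\theta_j=\mathcal O(\theta_k)$ for $j\ge k$, and
$$\sum_{j\ge k}b_j\theta_j^2=\mathcal O(b_k),\qquad\sum_{j\ge k}d_j\theta_j^2=\mathcal O(d_k),\qquad\sum_{j\ge k}d_j^2=\mathcal O(b_k^2). \tag{14}$$
Put $h_k=d_kp_k$ and $s_k=\theta_kt_k$.

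**Step 2: backward construction.** We define angles $\phi_k$ and vectors $V_k,W_k\in\mathbb R^3$. Let $u_k$ be $u^\star$ rotated in $\Pi$ by $\phi_k$, and let $v_k$ be $u_k$ rotated by a further right angle. Write
$$w_k=u_k+s_ke_2,\qquad\eta_k=\eta/\omega(w_k),\qquad U_k=h_kA^{-1}w_{k+1}-s_kW_k.$$
The terminal values are
$$\phi_{N+1}=\phi_{N+2}=0,\qquad V_{N+1}=V^\star,\qquad W_{N+1}=\frac{\eta^\star}{\sigma_1}b_{N+1}u^\star+\frac{d_{N+1}}{a_2}e_2.$$
For $k=N,\dots,1$, let $\Delta_k\in[-1,1]$ solve
$$\sin\Delta_k\,[u_{k+1},V_{k+1}]-\cos\Delta_k\,[u_{k+1},U_{k+1}]=s_k[u_{k+1},W_{k+1}]-h_k[u_{k+1},A^{-1}u_{k+1}]. \tag{15}$$
Step 3 shows that this solution exists and is unique. Then set
$$\phi_k=\phi_{k+1}-\Delta_k,\quad V_k=\sin\Delta_k\,U_{k+1}+\cos\Delta_k\,V_{k+1},\quad W_k=W_{k+1}+\eta_kh_ks_kw_{k+1}.$$

Define $G_k$ by $G_ku_k=U_k$, $G_kv_k=V_k$ and $G_ke_2=W_k$. By construction, $AG_kw_k=h_kw_{k+1}$. Hence $g_k=h_1\cdots h_{k-1}w_k$ and $G_k$ satisfy (2) provided that
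$$G_{k+1}=G_k-\eta_kh_kw_{k+1}w_k^\top.$$
This identity holds on $v_k$ and $e_2$ by the definitions of $V_k$ and $W_k$. It holds on $u_k$ exactly when the residual
$$R_k=\cos\Delta_k\,U_{k+1}-\sin\Delta_k\,V_{k+1}-U_k+\eta_kh_kw_{k+1}$$
vanishes. Equation (15) says that $[u_{k+1},R_k]=0$.

**Step 3: the frame moves little.** We show by backward induction that
$$|\phi_k|+\|V_k-V^\star\|\le\epsilon. \tag{16}$$
Assume this for all indices above $k$. By (14), those indices satisfy $W_j=\mathcal O(b_j)$ and $U_j=\mathcal O(d_j)$. By (13), $[u_{k+1},V_{k+1}]$ is positive and bounded away from zero. The left side of (15) is thus strictly increasing on $[-1,1]$. So (15) has a unique solution, which depends continuously on the data and is $\mathcal O(d_k)$. The bounds on $W_j$ and $U_j$ then extend to $j=k$.

For $k\le j\le N$ we now have $\Delta_j=\mathcal O(d_j)$ and $V_j-V_{j+1}=\mathcal O(d_j^2)$. Let $\xi_j=[u_j,U_j]/[u_j,V_j]=\mathcal O(d_j)$. The equation $[u_{j+1},R_j]=0$ gives
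$$\Delta_j=\xi_{j+1}-\xi_j+\mathcal O(d_j^2).$$
Telescoping and (14) bound the left side of (16) by $\mathcal O(d_k+b_k^2)=\mathcal O(\epsilon^2)$. This closes the induction.

**Step 4: the remaining residuals.** By (16), $\eta_j=\eta^\star+\mathcal O(\epsilon)$. The recursions for the scales give
$$\sigma_1h_js_j=b_j-b_{j+1},\qquad\sigma_2h_js_js_{j+1}=(d_j-d_{j+1})(1+\mathcal O(\theta_j^2)).$$
Summing the recursion for $W_j$ and using (13) and (14), we get, for $l\in\{k,k+1\}$ with $l\le N+1$,
$$[W_k,V_l]=b_k(1+\mathcal O(\epsilon)),\qquad a_2\langle e_2,W_k\rangle=d_k(1+\mathcal O(\epsilon)).$$
The definition of $U_k$ then gives
$$[U_k,V_l]=d_k(p_k-t_k+\mathcal O(\epsilon)),\qquad a_2\langle e_2,U_k\rangle=d_k\theta_k(q_k-t_k+\mathcal O(\epsilon)).$$
The recursion for $V_j$ gives
$$\langle e_2,V_k\rangle=\mathcal O\Big(\sum_{j\ge k}d_j^2\theta_j\Big)=\mathcal O(\epsilon^2\theta_k).$$
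Substituting these estimates into $R_k$ yields
$$\begin{aligned}
{}[R_k,V_{k+1}]/d_k&=p_{k+1}-\lambda p_k-t_{k+1}+t_k+\psi_k,\\
a_2\langle e_2,R_k\rangle/(d_k\theta_k)&=q_{k+1}-\nu q_k-t_{k+1}+t_k+\psi_k',
\end{aligned} \tag{17}$$
where $\psi_k,\psi_k'=\mathcal O(\epsilon)$ are continuous functions on $\mathcal C$.

**Step 5: a fixed point.** Given a point of $\mathcal C$, compute these errors and solve
$$\tilde z_1=\bar z_1,\qquad\tilde z_{k+1}=F(\tilde z_k)-(\psi_k,\psi_k',0)\quad(k\le N).$$
Set $\tilde t_{N+2}=\tilde q_{N+1}/\tilde p_{N+1}$. By Lemma 3.1, the sequences $(\tilde p,\tilde t)$ lie within $\mathcal O(\epsilon)\le\delta$ of the cycle. We have thus defined a continuous map from $\mathcal C$ to itself, and Brouwer's theorem gives a fixed point.

At the fixed point $\tilde q_k=p_kt_{k+1}=q_k$, so both lines of (17) vanish. Since also $[u_{k+1},R_k]=0$ and $[u_{k+1},V_{k+1}]\ne0$, we obtain $R_k=0$.

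We therefore have a solution of (2) for $N$ steps with $r_k\asymp d_k^2=\mathcal O(\epsilon^4)$. Thus $r_k\le1/2$, and every step is accepted. Items 1 and 2 of Lemma 3.2 give, for small $\delta$,
$$r_k\ge c\,k^{-\gamma-\mathcal O(\delta)}\ge c\,k^{-1-\delta_0},$$
where $c>0$ depends on $\epsilon$ but not on $N$.

**Step 6: infinite horizon.** The initial pairs $(w_1,G_1)$ are bounded uniformly in $N$, and $\|w_1\|\ge1$. Take a convergent subsequence as $N\to\infty$. For each fixed $k$, the gradients $g_k$ stay bounded away from zero, so (2) and both bounds on $r_k$ pass to the limit.

By homogeneity, we may shrink $g_1$ and $G_1$ at the cost of changing $c$. Multiplying the $r_k$ gives $\Gamma\le1+\delta_0$. Since $\delta_0$ is arbitrary, Lemma 2.1 gives $\Gamma^\star(A)=1$. ∎

### C.2 Proof of Proposition 5.1

We may assume that no $g_k$ vanishes. By Lemma 2.1 only finitely many steps are rejected, so after shifting the index (2) holds for all $k$. With $B_k=aG_k$ and $\lambda=1-\eta a/\omega(e_1)\in(0,1)$, it reads
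$$g_{k+1}=B_kg_k,\qquad B_{k+1}=B_k\big(I-(1-\lambda)g_kg_k^\top/\|g_k\|^2\big).$$
Rescaling changes $g_k$ only by a factor $e^{\mathcal O(k)}$. So assume $\|g_1\|\le1$ and $\|B_1\|\le\lambda$, which gives $\|B_k\|\le\lambda$ for all $k$.

Let $\Omega_k^j=g_k\wedge\dots\wedge g_{k+j-1}$ and $\Omega_k^0=1$. The second factor in the update of $B_k$ multiplies any wedge containing $g_k$ by $\lambda$. Induction on $j$ therefore gives
$$(\wedge^jB_{k+j-1})\Omega_k^j=\lambda^{j-1}\Omega_{k+1}^j,\qquad(\wedge^jB_{k+j})\Omega_k^j=\lambda^j\Omega_{k+1}^j.$$
Thus $M=\lambda^{1-j}\wedge^jB_{k+j}$ has norm at most $\lambda$, sends $\Omega_k^j$ to $\lambda\Omega_{k+1}^j$, and sends $\Omega_{k+1}^j$ to $\Omega_{k+2}^j$. In particular, $m_k=\|\Omega_k^j\|$ is nonincreasing and at most one.

We prove $m_k\le Ce^{-ck^2}$ by downward induction on $j$, starting from $\Omega_k^{n+1}=0$. We may assume that all $m_k$ are positive. The component of $\Omega_{k+1}^j$ orthogonal to $\Omega_k^j$ has norm $\|\Omega_k^{j+1}\|\|\Omega_{k+1}^{j-1}\|/m_k$. To see this, project $g_k$ and $g_{k+j}$ off the span of the $j-1$ common factors. Applying $M$ to the two components of $\Omega_{k+1}^j$ gives
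$$m_{k+2}m_k\le\lambda m_{k+1}^2+\|\Omega_k^{j+1}\|.$$

If $\|\Omega_k^{j+1}\|\ge\frac{1-\lambda}2m_{k+1}^2$ for some $k\in[K/2,K]$, the induction hypothesis and monotonicity give the bound on $m_{K+1}$. Otherwise, $m_{k+1}/m_k$ shrinks by a factor $(1+\lambda)/2$ at each step of this interval, and again $m_{K+1}\le Ce^{-cK^2}$. The case $j=1$ is the claim. ∎

## D Proof of results in Section 6

### D.1 Proof of Theorem 6.1

Let $Q(x)=\frac12\langle x,Ax\rangle$, and let $(\hat g,\hat G)$ be the initial state of the given trajectory. Fix a small $\epsilon$. Implied constants below do not depend on it.

**Step 1: prescribing gradients.** We choose nonzero vectors $g_1,\dots,g_N$ and update $G_k$ by the second equation of (2), starting from $G_1=A^{-1}$. A move from $g_k=ye_j$ to $g_{k+1}=hye_i$ changes only the $(i,j)$ entry of $G_k$, by $-\eta h/\omega(e_j)$. Call a move *exact* if $g_{k+1}=AG_kg_k$.

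Start at $g_1=e_1$. For $j=1,\dots,n$, make exact moves along $e_j$ until the $(j,j)$ entry is at most $\epsilon$. Each such move multiplies that entry by $1-\eta a_j/\omega(e_j)\in[0,1)$. Then, if $j<n$, move to $e_{j+1}$ with $h=\epsilon$. Column $j+1$ is still untouched, so the next exact moves stay on their axis. At the end of this stage, $G_k=\mathcal O(\epsilon)$.

Next follow a closed walk that uses every ordered pair of axes twice, loops included. Suitable nonzero factors $h=\mathcal O(\epsilon)$ bring $G_k$ to any prescribed matrix of size $\mathcal O(\epsilon)$. Finish with a move from $ye_n$ to $g_N=\epsilon y\hat g$, which changes $G_k$ by $-\eta\epsilon\hat ge_n^\top/\omega(e_n)$. We can therefore arrange that $G_N=\epsilon\hat G$.

There are $\mathcal O(n^2)$ inexact moves, and each satisfies $\|g_{k+1}\|+\|G_kg_k\|=\mathcal O(\epsilon\|g_k\|)$.

**Step 2: placing the iterates.** Put $x^N=A^{-1}g_N$ and $x^k=x^{k+1}+P_kg_k$. Since $\|g_k\|$ is nonincreasing,
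$$x^k-A^{-1}g_k=\sum_{j=k}^{N-1}(A^{-1}g_{j+1}-G_jg_j)=\mathcal O(\epsilon\|g_k\|). \tag{18}$$
The first exact move on each axis has $P_kg_k=0$, so it repeats both the point and the gradient. At every other move, (18) gives $Q(x^{k+1})\le\rho Q(x^k)$, with $\rho<1$ independent of $\epsilon$.

Hence, for a fixed small $c>0$, the balls of radius $c\|x^k\|$ around the distinct points $x^k$, $k<N$, are disjoint and avoid $\{Q\le Q(x^N)\}$.

**Step 3: interpolation.** Let $\Psi$ be smooth, supported in the unit ball, and equal to one near $0$. Summing over the distinct points, define
$$f(x)=Q(x)+\sum_{k<N}\Big(Q(A^{-1}g_k)-Q(x^k)+\langle g_k-Ax^k,x-x^k\rangle\Big)\Psi\Big(\frac{x-x^k}{c\|x^k\|}\Big).$$
By (18), $\|\nabla^2f-A\|=\mathcal O(\epsilon)$ everywhere. For small $\epsilon$, this is at most $\delta$, and $f$ is strongly convex with minimum $f(0)=0$.

We have $\nabla f(x^k)=g_k$ and $f(x^k)=\frac12\langle g_k,A^{-1}g_k\rangle$, and these values are nonincreasing. The method started at $(x^1,0)$ therefore follows the prescribed sequence.

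From time $N$ on, it stays in $\{Q\le Q(x^N)\}$, where $f=Q$. By homogeneity, its contraction factors are $\epsilon^2$ times those of the given trajectory. This factor and the shift of the index leave $\Gamma$ unchanged. ∎
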